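# Metainduction with One Method at a Time: How Fast May the Pool of Methods Grow?

Claude

*Autonomous unpublished manuscript*

A cognitively finite agent cannot monitor all prediction methods and has to select among them. This article treats the extreme case of an agent who runs one method at a time, replaces it by a blind draw from the pool, and cannot call back a method she has dropped. For games that do not react to her chance moves, it gives a necessary and sufficient condition for optimality. She can be almost surely optimal in the long run over a pool of $m(n)$ equally likely methods if and only if $m(n)$ grows more slowly than $n/(\log n)^k$ for every $k$. One strategy works whenever any does. Less than linear growth is not enough, even if on each difficult stretch one method is best in every round.

**1. Introduction.** The metainductive answer to Hume rests on a theorem: an agent who weights prediction methods by their track records does as well in the long run as the best of them (Schurz 2008). Arnold (2010) and Sterkenburg (2019) objected that the theorem covers only a fixed finite pool. Schurz (2021) replied with growth conditions. The pool may grow at any subexponential rate, and it may be infinite if its number of predictive equivalence classes grows sublinearly.

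These results assume that the agent monitors the whole pool. Yet Schurz also insists that real agents have bounded resources, and he recognizes that this creates a *problem of selecting one's candidate set*. He suggests discarding unsuccessful methods, trying others, and occasionally giving the discarded ones another chance, but he proves no guarantee for this procedure. The difficulty is that a discarded method has no track record for the time of its absence. So the question remains how large a pool a bounded agent can be optimal over.

I answer this question for a candidate set of size one. Write the number of methods as $m=n/(\log n)^\lambda$, where $n$ is the number of rounds. For games fixed in advance, large $n$, and $0<\lambda\le(\log n)^{1/5}$, the smallest expected regret rate that such an agent can guarantee lies between

$$10^{-4}(1+3\lambda)^{-3}\qquad\text{and}\qquad 40\,\lambda^{-1/4}.$$

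The upper bound holds for every $\lambda>0$. Thus the regret can be made to vanish exactly when $\lambda\to\infty$. With $n/(\log n)^{100}$ methods the agent has time to try each of them very often, and still she cannot be optimal.

The closest earlier work is the *hidden bandit* problem of Feige, Koren, and Tennenholtz (2017), whose player likewise can only stay or switch blindly. If a switch finds the reference method with probability $1/m$, they obtain a regret rate of order $\sqrt m\,\log\log n/(\log n)^{1/4}$. This vanishes only for pools smaller than $\sqrt{\log n}$. Their lower bound, of order $(\log n)^{-3/2}$, does not exclude long-run optimality. Their upper bound allows the competitors of the reference method to react to the player, which mine does not. I take two ideas from them: keeping a method while it meets a threshold, and using the fact that a bounded sequence can fluctuate on only a few time scales.

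Two other results show what the restriction to one method costs. An agent who can call methods by name and keep a record of each faces an ordinary bandit problem, where $m=o(n)$ suffices (Audibert and Bubeck 2009). An agent who tracks polylogarithmically many methods at once can handle $n/(\log n)^k$ methods for a fixed $k$ (Peng and Rubinstein 2023, improving on Peng and Zhang 2023). For the agent considered here no fixed $k$ will do.

Section 2 sets out the framework. Section 3 constructs the strategy, and section 4 proves the lower bound. Section 5 combines the two into the condition for growing pools.

**2. Serial Metainduction and the Selection Problem.** In each round $t$ of a prediction game, each method $P$ earns a score in $[0,1]$, namely one minus its loss. Its success rate $\mathrm{suc}_n(P)$ is its average score in the first $n$ rounds. Only the scores matter below, so I identify a game with its table of scores. Logarithms are to base 2.

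> **Definition 1** (serial strategies). A *serial* agent runs one method in each round, adopts its prediction, and observes its score. Between rounds she either keeps this method or drops it and *draws* one at random from the pool. She is not told which method she has drawn. Dropped methods remain in the pool. Her decisions may depend on all scores she has observed and on private chance moves.

Draws are uniform unless stated otherwise. Theorem 1 also allows an infinite pool, with a prescribed distribution for the draw in each round. There I say that $P$ has *accessibility* at least $p$ if every draw yields, with probability at least $p$, a method with the same scores as $P$ up to time $n$. It suffices that $P$'s predictive equivalence class has this probability. In a uniform pool of $m$ methods, every method has accessibility at least $1/m$.

Throughout, the table of scores is fixed independently of the agent's chance moves and draws. It is otherwise arbitrary, and no frequencies need converge. Some independence assumption is unavoidable. A world that gives score 0 to whichever method the agent is running, and 1 to all others, defeats her as soon as there are two methods.

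One result from online learning is needed. Suppose that one of $M$ actions must be chosen $K$ times, that the rewards lie in $[0,1]$ and are fixed in advance, and that only the chosen action's reward is observed. Then the algorithm *Exp3* has an expected average reward at most $2.63\sqrt{M\ln M/K}$ below that of the best action (Auer et al. 2002, corollary 3.2).

**3. Serial Metainduction over Almost Linear Pools.** A natural rule is to keep a method while its average score meets a threshold. If draws are rare under this rule, the agent earns about the threshold. If they are frequent, she has many chances to find the best method. Two things can spoil these chances. The right threshold may change with the time scale, and inferior methods may occupy her at just the times when the best one could be recognized.

The strategy below therefore interrupts itself at random to begin a fresh search with a new threshold. Guessing the right interruption costs a power of $\log n$. The proof shows that the number of right guesses needed depends only on the desired accuracy.

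Fix a large $n$. Put $L=\lceil\log n\rceil$, $K=L^6$, and $\Theta=\{0,1/L,2/L,\dots,1\}$. Let $N=K^d$ be the largest power of $K$ not exceeding $n/L$, so that $d<L$ and $N\ge n/K^2$. An interval of $N$ rounds is the *root* of a tree. Each *node* of level $j>0$ is an interval of $K^j$ rounds, divided into $K$ equal *children*. The *leaves* are single rounds. The length of a node $I$ is written $|I|$.

> **Definition 2** (the serial metainductivist sMI).
>
> 2.1. The routine $\mathrm{Test}(I,\theta)$ *marks* each node $J\subseteq I$ independently with probability $K^{-5}$. It divides $I$ into *spells* of two kinds.
>
> - In an *ordinary spell* it draws a method and keeps it until its total score in the spell falls below $\theta$ times the spell's length.
> - In a *special spell at $J$* it executes $\mathrm{Search}(J)$. It then keeps the resulting method until its total score in the $u$ rounds since the end of $J$ falls below $\theta u-K^3|J|$.
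>
> Before each round, unless a Search is in progress, the routine looks for marked nodes $J$ that begin with this round and for which the running spell, if any, has lasted at most $K^2|J|$ rounds. If there are such nodes, it ends the running spell and starts a special spell at the largest one. Otherwise it continues the running spell or, if there is none, starts an ordinary one. The last spell is cut off at the end of $I$.
>
> 2.2. If $I$ is a leaf, $\mathrm{Search}(I)$ draws a method. Otherwise it chooses a child $I'$ and a threshold $\theta\in\Theta$ uniformly at random. It draws in each round before $I'$, executes $\mathrm{Test}(I',\theta)$, and keeps the last method used until the end of $I$.
>
> 2.3. If $I$ is a leaf, $\mathrm{Play}(I)$ draws a method. Otherwise it goes through the children $I'$ of $I$ and uses Exp3 to choose among the $L+2$ actions $\mathrm{Play}(I')$ and $\mathrm{Test}(I',\theta)$, $\theta\in\Theta$. The reward is the average score on $I'$.
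>
> 2.4. The strategy sMI executes Play on consecutive intervals of length $N$ and draws in each leftover round. Every call of a routine uses fresh chance moves.

The strategy depends only on $n$. Since marks can be generated when needed, it stores just $O(\log^2 n)$ numbers.

> **Theorem 1** (short-run regret of sMI). For all sufficiently large $n$, every $\lambda>0$, every game, and every method $P$ with accessibility at least $p=(\log n)^\lambda/n$,
> $$\mathrm{suc}_n(P)-\mathbb E\,\mathrm{suc}_n(\mathrm{sMI})\le 40\,\lambda^{-1/4}.$$

*Proof.* Put $\delta=(100/\lambda)^{1/4}$. We prove the bound $12\delta$, so we may assume $\delta\le1/12$. From $p\le1$ we get $\lambda\le\log n$, and hence $\delta\ge1/L$. We identify $P$ with the methods that share its scores.

Let $f(I)$ be $P$'s average score on a node $I$, let $V(I)$ be the expected average score of $\mathrm{Play}(I)$, and let $g(I)=f(I)-V(I)$. At most $\delta n$ rounds are left over, so it suffices to show that $g<11\delta$ at every root. Suppose that $g\ge11\delta$ at some root. We show that Search would then end with $P$ with a probability greater than 1.

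*Step 1: Regret implies frequent draws.* Every routine begins with a draw, so its scores do not depend on what preceded it. We may thus fix the chance moves and draws of all actions in advance and apply the bound for Exp3. Its error term is at most $L^{-2}$. Comparison with the action Play gives

$$\frac1K\sum_{I'\text{ child of }I}g(I')\ \ge\ g(I)-L^{-2}.\tag{1}$$

Let $\theta_I$ be the largest element of $\Theta$ not exceeding $\max(0,f(I)-3\delta)$. Then $\theta_I\ge f(I)-4\delta$. Suppose that $\mathrm{Test}(I',\theta_I)$ is executed on every child of $I$, and let $w(I)$ be the expected fraction of rounds in which an ordinary spell starts.

An ordinary spell of length $\ell$ earns at least $\theta_I\ell-1$. A special spell at $J$ earns at least $\theta_I\ell-2K^3|J|$. The expected total length of the marked nodes is at most $LK^{-5}|I|$. Hence $V(I)\ge\theta_I-w(I)-2LK^{-2}-L^{-2}$, and so

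$$g(I)\ge7\delta\quad\text{implies}\quad w(I)\ge2\delta.\tag{2}$$

*Step 2: A random descent.* Let $J$ be a node with a great-grandparent $J^*$. Call $J$ *uneven* if

- its parent is a last child, or
- some sequence of consecutive nodes of $J$'s level, beginning with $J$ and contained in $J^*$, has an average $f$-value below $f(J^*)-\delta$.

Choose a round $t$ uniformly from the root. We define nodes $I_0\supset I_1\supset\dots\supset I_\tau$ containing $t$, from the root down to a leaf. Given a nonleaf $I_k=I$, perform independent fictitious runs of $\mathrm{Test}(I',\theta_I)$ on all children $I'$ of $I$. Call a node *enclosed* if it lies within a single spell of these runs. Let $I_{k+1}$ be the largest node $J\subsetneq I$ containing $t$ that is enclosed, or is uneven, or satisfies $|f(J)-f(I)|>\delta$.

Leaves are enclosed, so the maximal nodes with one of these properties partition $I$. Therefore, given the nodes and runs so far, $t$ is uniform in $I_{k+1}$. In particular, $f(I_k)$ is a martingale.

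*Step 3: $P$ passes its test.* Let $I=I_k$ and $J=I_{k+1}$, and let $I'$ be the child of $I$ containing $J$. We claim that, in a special spell at $J$ with threshold $\theta_I$, the score of $P$ does not fall below the limit in definition 2.1 anywhere in $I'$. We may assume $\theta_I>0$.

Let $J\subset J_1\subset J_2\subset\cdots$ be the chain of ancestors of $J$ within $I'$. By the maximality of $J$, no $J_i$ is uneven, and each has $f(J_i)\ge f(I)-\delta$. Consider the $u$ rounds following $J$, and let $J_i$ be the smallest ancestor that contains them. If $i\le3$, then $u\le K^3|J|$ and there is nothing to prove.

If $i\ge4$, we use the fact that $J_{i-3}$ is not uneven. Its parent is not the last child of $J_{i-1}$, and the $u$ rounds extend beyond $J_{i-1}$, so $u\ge K|J_{i-3}|$. These rounds are covered, with at most $2|J_{i-3}|$ rounds to spare, by consecutive nodes of the level of $J_{i-3}$ that begin with $J_{i-3}$ and lie in $J_i$. Thus $P$ scores at least

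$$(f(I)-2\delta)u-2|J_{i-3}|\ \ge\ (f(I)-3\delta)u\ \ge\ \theta_Iu.$$

*Step 4: The descent is often short.* Call a step *exceptional* if $I_{k+1}$ is a leaf, or is uneven, or satisfies $|f(I_{k+1})-f(I_k)|>\delta$. One step is of the first kind. A martingale in $[0,1]$ has total variance at most $1/4$, so the expected number of steps of the third kind is at most $1/(4\delta^2)$.

For the second kind, note that a finite sequence $(x_i)$ has at most $\sum x_i^2/\delta^2$ positions at which an interval with mean below $-\delta$ begins. Indeed, these positions can be covered from left to right by disjoint such intervals, each with mean square above $\delta^2$. Let $f_j$ be the $f$-value of the level-$j$ node containing $t$. This node is then uneven with probability at most $1/K+\mathbb E(f_j-f_{j+3})^2/\delta^2$. The $f_j$ form a martingale as $j$ decreases, so these probabilities sum to at most $L/K+3/(4\delta^2)$. Altogether, the expected number of exceptional steps is at most $2/\delta^2$.

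Now let $I_k$ be a nonleaf with $g(I_k)\ge7\delta$. By (2), with conditional probability at least $2\delta-1/K\ge\delta$, an ordinary spell starts at $t$ and $t$ is not the first round of its parent. Then no nonleaf containing $t$ is enclosed, so the step is exceptional. The expected number of steps taken from nodes with $g\ge7\delta$ is therefore at most $2/\delta^3$. By Markov's inequality, their number exceeds $2/\delta^4$ with probability at most $\delta$.

Next follow all nodes containing $t$ downward, stopping at the first one with $g<7\delta$, or else at the leaf. By (1), the expected value of $g$ at the stop is at least $11\delta-dL^{-2}\ge10\delta$. Since $g\le1$, with probability at least $3\delta$ all nodes containing $t$ have $g\ge7\delta$. Consequently,

$$\Pr(\tau\le2/\delta^4)\ge2\delta.\tag{3}$$

*Step 5: Search can follow the descent.* Call $J$ *open* in a run of Test if no proper ancestor of $J$ is marked and the spell running when $J$ begins, if any, has lasted at most $K^2|J|$ rounds. Whether $J$ is open is independent of its own mark. If $J$ is open and marked, a special spell starts at $J$.

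Say that a step *fails* if $J=I_{k+1}$ is not open in the fictitious run. The conditional probability that $t$ lies in a marked node is at most $LK^{-5}$. In any other failure, the spell running when $J$ begins has lasted more than $K^2|J|$ rounds. It thus began before the parent of $J$. This parent is not enclosed, so the spell ends inside it. If the spell's full length is $\ell$, then $t$ is within $K|J|<\ell/K$ rounds of its end. Such rounds make up at most a fraction $3/K$ of $I_k$. The probability that any step fails is therefore at most $L(LK^{-5}+3/K)\le\delta$.

Let $\rho(I)$ be the probability that $\mathrm{Search}(I)$ ends with $P$. Consider a node $J$ that can follow $I$ in the descent. By step 3, $\mathrm{Search}(I)$ ends with $P$ if all of the following occur:

- It chooses $\theta_I$ and the child containing $J$.
- The node $J$ is open and marked.
- $\mathrm{Search}(J)$ ends with $P$.
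- No later marked node interrupts the spell.

At most $K^2$ nodes on each level could interrupt the spell. Independently of the first three events, none of them is marked with probability at least $1-LK^{-3}\ge1/2$. For different $J$ these ways of succeeding are disjoint, because each determines where the last spell begins and at which node. Since $K^{-5}/(2K(L+1))\ge K^{-7}$,

$$\rho(I)\ \ge\ K^{-7}\sum_J\Pr(J\text{ is open})\,\rho(J).$$

Put $e(I)=\rho(I)/(p|I|)$. The descent moves from $I$ to $J$ without failure with probability at most $\Pr(J\text{ is open})\,|J|/|I|$. Hence

$$e(I)\ \ge\ K^{-7}\,\mathbb E\big[e(I_{k+1})\,\mathbf 1\{\text{the step does not fail}\}\mid I_k=I\big].$$

At leaves $e\ge1$. By (3), with probability at least $\delta$ the descent has at most $2/\delta^4$ steps and no failure. Iterating the last inequality gives $\rho(\text{root})\ge pN\delta K^{-14/\delta^4}$. As $N\delta\ge nK^{-3}$,

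$$\rho(\text{root})\ \ge\ pn\,K^{-15/\delta^4}\ =\ (\log n)^\lambda L^{-0.9\lambda}\ >\ 1,$$

which is impossible. QED

**4. Why Less Than Linear Growth Is Not Enough.** One might expect the powers of $\log n$ in theorem 1 to be removable. This section shows that they are not.

The counterexample divides time into episodes of very unequal lengths. The score of the best method rises during an episode and drops at its end. Other methods copy it for a while and then behave exactly as it would if the episode had ended. An agent who is prepared to keep the best method after a true ending must also keep an impostor after a feigned one. She then sees nothing else for the rest of the episode. So she gets only one serious attempt per episode, however long it lasts. This slows her search by a factor of order $\log n$, and the construction can be repeated on $r$ separate ranges of time scales.

Let $r$ and $Q$ be positive integers such that

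$$2000\,r^3Q\le\log n\qquad\text{and}\qquad m\ge60\,r\,n\,(3/Q)^r.\tag{4}$$

Put $A=40r$, $D=A^2Q$, $U=2^D$, $B=QU$, and $N_h=QB^h$ for $0\le h\le r$. By (4), $N_r\le n$.

Let $\pi$ be the distribution that gives the value $2^j$ probability $2^{-j}/(AQ)$ for $1\le j\le D$, and gives the remaining probability to the value 1. Its mean is at least $A$, and

$$\pi([a,\infty))\le\frac{2}{AQa}\qquad\text{for }a\ge2.\tag{5}$$

Finally, put $z_h=AQU\lceil n/N_r\rceil(3U)^{r-h}$ for $1\le h\le r+1$. For $h\le r$, all the numbers $z_h\pi(\ell)$ are integers. Moreover, by (4),

$$1+z_1+\dots+z_r\ \le\ 2z_1\ \le\ \tfrac43An(3/Q)^r\ \le\ m.$$

> **Definition 3** (the impostor game). All random choices below are independent.
>
> 3.1. *Roles.* A uniformly random assignment makes one method the *leader* and puts $z_h$ methods into *class $h$*, for $1\le h\le r$. The remaining methods always score 0.
>
> 3.2. *Episodes.* For $0\le h\le r$, time is cut into *$h$-blocks* of length $N_h$. For $h\ge1$, an $h$-block consists of $B$ blocks of length $N_{h-1}$, called its *units*. Each unit $u$ receives a *true length* $\ell_u$ and a *feigned length* $\ell'_u$, both drawn from $\pi$. The block is divided into consecutive *episodes of layer $h$*. An episode that begins at unit $u$ lasts $\ell_u$ units, or until the block ends. Its *age* in its $a$th unit is $a$.
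>
> 3.3. *Impostors.* At the start of each episode of layer $h$, the members of class $h$ receive *patiences*. These are assigned uniformly at random, subject to exactly $z_h\pi(\ell)$ members having patience $\ell$. A member with patience $\ell$ *shows* the true age for the first $\ell$ units. For the rest of the episode it shows the ages of a feigned sequence of episodes, which begins with the next unit and is generated by the feigned lengths. On all other layers it shows the true age. The leader shows the true age on every layer.
>
> 3.4. *Scores.* A method that shows the ages $a_1,\dots,a_r$ scores
> $$\frac12+\frac1{2rD}\sum_{h=1}^r\log a_h.$$

The game is cut off after $n$ rounds. Ages lie between 1 and $U$, so all scores lie in $[0,1]$. A feigned age never exceeds the true one, so the leader is best in every round.

> **Theorem 2** (unavoidable regret of serial strategies). Let $n$ be sufficiently large, $0\le\lambda\le(\log n)^{1/5}$, and $m\ge n/(\log n)^\lambda$. For every serial strategy $S$ there is a game with $m$ methods in which one method $P$ scores at least as much as all others in every round, and
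> $$\mathrm{suc}_n(P)-\mathbb E\,\mathrm{suc}_n(S)\ge10^{-4}(1+3\lambda)^{-3}.$$

*Proof.* Take $r=\max(1,\lceil3\lambda\rceil)$ and $Q=\lfloor\log n/(2000r^3)\rfloor$. For large $n$ we have $Q/180\ge(\log n)^{1/3}$. Since $60r\le60^r$, condition (4) holds. It suffices to show that the expected regret rate in the impostor game is at least $10^{-4}r^{-3}$, for then some realization of the game is as required.

*Step 1: A good method is rarely retained.* Put $q_h=Q/z_{h+1}$. We prove the following by induction on $h=0,\dots,r$.

> *Claim.* Fix an $h$-block. Condition on the roles, on the agent's history before the block, and on all random data of the layers above $h$. Let $P$ be the leader, or a member of a class above $h$ that shows only true ages in this block. Then, for each round $t$ of the block, the probability that the agent draws $P$ within the block and keeps it through $t$ is at most $q_h$.

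For $h=0$ there are at most $Q$ draws, so the probability is at most $Q/m\le q_0$.

Let $h\ge1$, and let $t$ lie in unit $v$. By the induction hypothesis, draws in the $2U$ units ending with $v$ contribute at most $2Uq_{h-1}$. Any earlier draw occurs in an episode that begins at some unit $u\le v-2U$. For it to count, $P$ must be kept through the $U$ units after that episode. We show that this has probability at most $1/z_h$ for each $u$.

Condition on an episode beginning at $u$, on the history before $u$, on the patiences for this episode, and on the data of all other layers. For a method $R$, let $E(R,\ell)$ be the event that the agent draws $R$ in one of the units $u,\dots,u+\ell-1$ and keeps it through unit $u+\ell+U-1$. Write $\Pr_\ell$ for probabilities given $\ell_u=\ell$. Write $\Pr_\infty$ for probabilities in the hypothetical game in which this episode lasts until the end of the block, with true ages capped at $U$.

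If $R$ belongs to class $h$ and has patience $\ell$, then

$$\Pr\nolimits_\ell\big(E(P,\ell)\big)=\Pr\nolimits_\infty\big(E(R,\ell)\big).\tag{6}$$

To see this, note that the two games agree through the first $\ell$ units of the episode. In these units $P$ and $R$ have identical scores, and every draw is equally likely to yield either. Afterward $P$, in the first game, shows a fresh sequence of episodes generated by the true lengths from unit $u+\ell$ onward. In the second game, $R$ shows a fresh sequence generated by the feigned lengths from that unit onward. Neither family of lengths has affected an earlier score, and both have the same distribution. While the agent keeps her method she observes no other. This proves (6).

In the hypothetical game the events on the right of (6) are disjoint for different $R$, because each implies that the agent runs $R$ throughout unit $u+U$. Summing over class $h$ gives

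$$\sum_\ell z_h\,\pi(\ell)\,\Pr\nolimits_\ell\big(E(P,\ell)\big)\le1,$$

which is the required bound of $1/z_h$. There are at most $B$ choices of $u$. The total probability is therefore at most

$$\frac B{z_h}+2Uq_{h-1}=\frac{3QU}{z_h}=q_h,$$

and the claim follows.

Now sum the claim for $h=r$ over the $r$-blocks. In any round, the agent runs the leader with probability at most $\lceil n/N_r\rceil q_r=3/A\le3/40$. Allowing her to enter the game with a method already in hand, chosen independently of the roles, adds only $1/m$.

*Step 2: The other methods she runs are usually worse.* Choose a round uniformly from the complete $r$-blocks, which cover at least half of the game. Fix a layer $h$, and let $a$ be its true age in this round. We bound the probabilities of three events.

(i) *The age $a$ is at most $2^Q$.* By Wald's identity, the expected number of episodes in an $h$-block is at most $(B+U)/A\le2B/A$. The expected number of units of age at most $2^Q$ in an episode is at most $1+(Q+1)/(AQ)\le3/2$. So this event has probability at most $3/A$.

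(ii) *We have $a>2^Q$, and some member of class $h$ shows a feigned age above $a2^{-Q}$.* A feigned age $a'$ requires that the feigned length $a'-1$ units earlier be at least $a'$. All members use the same feigned lengths, and these are independent of $a$. By (5), the probability given $a$ is at most

$$\sum_{a2^{-Q}<a'\le a}\frac2{AQa'}\le\frac2A.$$

Here we used that the sum of $1/a'$ over any range $(x,2x]$ with $x\ge1$ is at most 1.

(iii) *We have $a>2^Q$, and the agent runs a member of class $h$ with patience at least $a$.* By (5), such members form a fraction at most $2/(AQa)$ of the class. Patiences are assigned afresh, so a method kept from before the episode is one of them with probability at most $1/A$. For methods drawn during the episode, apply the claim for $h-1$ to each such member and each of the $a$ units. This gives at most

$$\frac{2z_h}{AQa}\cdot a\cdot q_{h-1}=\frac2A.$$

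Summed over all layers, the three events have probability at most $8r/A=1/5$. So with probability at least $2/3$, none of them occurs and the agent is not running the leader. Her method then either scores 0 or shows, on its own layer, at most $2^{-Q}$ times the true age. In both cases it trails the leader by at least $Q/(2rD)=1/(3200r^3)$. She never scores more than the leader, so her expected regret rate is at least

$$\frac12\cdot\frac23\cdot\frac1{3200\,r^3}\ \ge\ 10^{-4}r^{-3}.$$

QED

Theorem 2 places no limit on the agent's computing power or on her memory for observed scores. Nor does it depend on forcing her to imitate. Let the events be fair coin tosses, scored by the absolute loss, and let a method with table entry $y$ name the true outcome with probability $(1+y)/2$. Whatever the agent then sees can be simulated from the entries of the methods she runs, and her best prediction is that of her current method. Half of the bound thus holds even if she may predict as she likes.

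**5. Serial Metainduction over Unboundedly Growing Pools.** Now let the pool contain $m(n)$ methods at time $n$, where $m$ is nondecreasing, and let draws be uniform over the methods present. Following Chernov and Vovk (2009) and Schurz (2021, sec. 3), a new method is credited with the agent's own scores for the time before its entrance. Let $\mathrm{maxsuc}_n$ be the highest success rate in the pool at time $n$. A serial strategy $S$ is *optimal for $m$* if, in every game with this growth function, with probability 1,

$$\limsup_{n\to\infty}\big(\mathrm{maxsuc}_n-\mathrm{suc}_n(S)\big)\le0.$$

The maximum ranges over the whole pool, including methods that the agent has never run.

> **Definition 4.** After a fixed initial period, the strategy $\mathrm{sMI}_g$ divides time into epochs. An epoch that begins after $t$ rounds has length $\lceil t/(\log t)^2\rceil$. In each epoch it starts sMI afresh, with this length as the horizon.

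> **Theorem 3** (necessary and sufficient condition for serial optimality). For every nondecreasing growth function $m$, the following are equivalent:
>
> 3.1. Some serial strategy is optimal for $m$.
>
> 3.2. The strategy $\mathrm{sMI}_g$ is optimal for $m$.
>
> 3.3. For every $k$, $\lim_{n\to\infty}m(n)(\log n)^k/n=0$.

*Proof.* Assume 3.3. Let epoch $j$ have length $l_j$ and end at time $t_j$. For large $j$ we have $l_j\ge t_j/(2(\log t_j)^2)$, so $l_j/m(t_j)$ outgrows every power of $\log l_j$. Every method present at the start of the epoch has accessibility at least $1/m(t_j)$ in it. By theorem 1, the expected regret in the epoch against each such method is at most $\varepsilon_jl_j$, where $\varepsilon_j\to0$.

Let $X_j$ be the agent's total score in epoch $j$ minus its expectation. The $X_j$ are independent, and $\sum_{i\le j}l_i^2=O(t_j^2/(\log t_j)^2)$. By Hoeffding's inequality, for each $\varepsilon>0$ the probabilities of $|X_1+\dots+X_j|>\varepsilon t_j$ are summable. So $X_1+\dots+X_j=o(t_j)$ almost surely.

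Regret against a method accrues only after its entrance. Up to time $n$ it is at most the length of two incomplete epochs, plus the initial period, plus

$$\sum_{t_j\le n}\varepsilon_jl_j+2\max_{t_j\le n}|X_1+\dots+X_j|.$$

This bound is the same for all methods and is almost surely $o(n)$. Thus 3.2 holds, and 3.2 trivially implies 3.1.

Now suppose that 3.3 fails. Then there are a constant $\lambda\ge0$ and arbitrarily large times $n_1<n_2<\cdots$ with $m(n_i)\ge n_i/(\log n_i)^\lambda$. We may assume $n_{i+1}\ge2i\,n_i$.

On each interval $(n_i,2n_i]$ play an independent impostor game with the $m(n_i)$ methods present at its start. Methods that enter during the interval score 0 in it. This does not affect the proof of theorem 2, which needs only that every draw gives the original methods equal chances of at most $1/m(n_i)$. Outside these intervals all methods score 0.

The earlier intervals have total length $o(n_i)$. So for any serial strategy, the expected regret rate at time $2n_i$ is at least some $c>0$ for all large $i$. Regret rates are bounded, so by Fatou's lemma their limit superior has expectation at least $c$. For some realization of the game it is therefore positive with positive probability, and 3.1 fails. QED

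**6. Conclusion and Outlook.** For an agent who runs one method at a time, draws blindly, and faces a game that does not react to her chance moves, the selection problem has the following answer.

1. One strategy has vanishing expected regret against every method whose accessibility exceeds $1/n$ by more than any power of $\log n$. The pool may be infinite, and the agent needs no knowledge of it (sec. 3).

2. No fixed power of $\log n$ suffices. The obstacle arises even when one method is best in every round, because the time spent verifying one candidate is time in which no other can be examined (sec. 4).

3. For growing pools with uniform draws, long-run optimality is possible exactly when $m(n)=o(n/(\log n)^k)$ for all $k$ (sec. 5). Pools of size $n^{0.99}$ or $n/(\log n)^{\log\log n}$ are within her reach, and pools of size $n/(\log n)^{100}$ are not.

Within these limits, the optimality argument does not require simultaneous access to the competing methods. The guarantee is asymptotic, however, and the bound on the regret falls too slowly for practical use.

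Three questions remain open. The first is the exact dependence of the regret on $\lambda$, which is here confined between the orders $\lambda^{-3}$ and $\lambda^{-1/4}$. The second is the growth condition for candidate sets of a fixed size greater than one. The third is whether theorem 1 survives when the competitors of the best method may react to the agent's choices.

REFERENCES

Arnold, Eckhart. 2010. "Can the Best-Alternative-Justification Solve Hume's Problem?" *Philosophy of Science* 77:584–93.

Audibert, Jean-Yves, and Sébastien Bubeck. 2009. "Minimax Policies for Adversarial and Stochastic Bandits." In *Proceedings of the 22nd Annual Conference on Learning Theory*.

Auer, Peter, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. 2002. "The Nonstochastic Multiarmed Bandit Problem." *SIAM Journal on Computing* 32:48–77.

Chernov, Alexey, and Vladimir Vovk. 2009. "Prediction with Expert Evaluators' Advice." In *Algorithmic Learning Theory, ALT 2009*, 8–22. Berlin: Springer.

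Feige, Uriel, Tomer Koren, and Moshe Tennenholtz. 2017. "Chasing Ghosts: Competing with Stateful Policies." *SIAM Journal on Computing* 46:190–223.

Peng, Binghui, and Aviad Rubinstein. 2023. "Near Optimal Memory-Regret Tradeoff for Online Learning." In *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science*. arXiv:2303.01673.

Peng, Binghui, and Fred Zhang. 2023. "Online Prediction in Sub-linear Space." In *Proceedings of the 2023 ACM-SIAM Symposium on Discrete Algorithms*. arXiv:2207.07974.

Schurz, Gerhard. 2008. "The Meta-inductivist's Winning Strategy in the Prediction Game: A New Approach to Hume's Problem." *Philosophy of Science* 75:278–305.

———. 2021. "Metainduction over Unboundedly Many Prediction Methods: A Reply to Arnold and Sterkenburg." *Philosophy of Science* 88:320–40.

Sterkenburg, Tom F. 2019. "The Meta-inductive Justification of Induction: The Pool of Strategies." *Philosophy of Science* 86:981–92.
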